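\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\oo}{\overline\omega}
\newcommand{\uo}{\underline\omega}
\newcommand{\cW}{\mathcal W}
\newcommand{\cE}{\mathcal E}
\allowdisplaybreaks

\title{Faster than Root-$n$: Optimal Rates in Network Formation Games with Private Fixed Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu (2024) estimates a network formation game with privately known fixed effects with error of order $n^{-1/2}$, where $n$ is the number of agents, although about $n^2$ linking decisions are observed. I ask whether this can be improved. The answer depends on the number $T$ of observable types. With bounded, continuously distributed heterogeneity and under rank conditions, the optimal error for the strategic coefficients is $e^{-\Theta(T)}n^{-1/2}$ when $T$ is large and fixed. When $T$ grows faster than $\ln n$ and more slowly than any power of $n$, the optimal error for reciprocity is $n^{-1+\omega/2+o(1)}$. Here $\omega\in(0,1)$ is a harmonic measure, an explicit ratio of elliptic integrals determined by the range of the payoff indices and the support of the fixed effects. Every exponent between $1/2$ and $1$ occurs, and a symmetric design gives $3/4$. Homophily can be estimated with error $n^{-1+o(1)}$, and the ratio of popularity to reciprocity has a third exponent. One two-step estimator attains all three without knowledge of the supports or of the equilibrium selection.
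\end{abstract}

\section{Introduction}

A directed network on $n$ agents records $N=n(n-1)$ decisions. Whether its effective sample size is $n$ or $N$ determines how much one network can reveal about preferences. In the dense dyadic model of Graham (2017), which has fixed effects but no strategic interactions, the estimation error is of order $N^{-1/2}$. Leung (2015) and Ridder and Sheng (2020) allow strategic interactions under incomplete information and estimate equilibrium beliefs in a first step.

Wu (2024) combines the two features. In that model agent $i$ links to $j$ according to
\begin{align}
G_{ij}=\mathbf 1\Big\{W_{ij}'\beta_1+\beta_2\,\mathbb E[G_{ji}|X]+\frac{\beta_3}{n-2}\sum_{k\ne i,j}\mathbb E[G_{jk}|X]+A_i+\varepsilon_{ij}\geqslant0\Big\}.\label{rule}
\end{align}
The attributes $X_i$ are public and take $T$ values. The effect $A_i$ is private, and its distribution given $X_i$ is unknown to the researcher. Since all of an agent's proposals share one $A_i$, link frequencies estimate beliefs with error of order $n^{-1/2}$, that is, $N^{-1/4}$. Wu's plug-in estimator of $\beta$ inherits this error. Must every estimator inherit it?

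It need not. To leading order, the errors in the $T$ estimated beliefs about one type are the values of a single analytic function at $T$ payoff indices. They are therefore almost collinear and can almost be differenced out. What limits the differencing is a confounding that is particular to (\ref{rule}). Suppose a share $v$ of the population never links, and $\beta_2,\beta_3$ are divided by $1-v$. Then the incentives of everyone else are unchanged. Actual never-linkers would be seen in the data. However, their effect on beliefs can be imitated by reweighting the distribution of $A_i$ within its support, and the same is true of always-linkers. The optimal error is the largest share $v$ that can be imitated without detection.

I compute this share and prove matching upper and lower bounds. When the types are spread evenly, the optimal error for $\beta_2$ is
\begin{align}
n^{-1+\oo/2+o(1)}+e^{-\Theta(T)}\,n^{-1/2},\label{headline}
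\end{align}
with $\oo\in(0,1)$ defined in (\ref{omega}) and (\ref{bars}). Wu's exponent is thus optimal when $T=o(\ln n)$. It can be improved by a power of $n$ as soon as $T/\ln n\to\infty$.

I know of no earlier result on optimal rates in this model. Feng, Jin, Tian and Yan (2026) and Yan, Li and Zhang (2026) estimate reciprocity under degree heterogeneity in dyadic models, where there are no beliefs to estimate. Gao, Li and Xu (2026) study identification with fixed effects when payoffs depend on realized network statistics. In panel models, Beyhum, Dhaene, Pakel and Weidner (2026) use analyticity to make the bias of average effects decay exponentially in the number of periods. The second term of (\ref{headline}) has a similar source, but it is a sampling error rather than a bias.

The methods draw on two other literatures. Power laws for analytic continuation from noisy data are studied by Demanet and Townsend (2019), Trefethen (2020), and Grabovsky and Hovsepyan (2021). The last of these also builds test functions from the conformal map of a two-slit domain. In statistics, Polyanskiy, Suresh and Wu (2017) and Polyanskiy and Wu (2019) obtain minimax exponents by bounding a modulus of continuity, in the sense of Donoho and Liu (1991), with complex analysis. The contribution here is to show that the equilibrium restrictions reduce to such a continuation problem, with two noise levels, and to realize its extremal functions as exact equilibria.

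Section 2 sets up the model and Section 3 defines the estimator. Section 4 states the bounds, and Section 5 verifies their assumptions in two designs. Section 6 concludes. All proofs are collected in the Appendix.

\section{The Model}

Agent $i$ has type $X_i\in\{1,\dots,T\}$, and $n_s$ agents have type $s$. The known covariate vector for a sender of type $s$ and a receiver of type $t$ is $W_{st}\in\mathbb R^K$, $K\geqslant1$. Given $X$, the $A_i$ are independent with laws $F_{X_i}$. The $\varepsilon_{ij}$ are independent of these and of each other, with distribution function $\Lambda(z)=1/(1+e^{-z})$. As in Wu (2024), a symmetric equilibrium is selected using public information. All probabilities are conditional on $X$ and on the selected equilibrium.

Under symmetry, (\ref{rule}) reads $G_{ij}=\mathbf 1\{\theta_{X_iX_j}+A_i+\varepsilon_{ij}\geqslant0\}$ for a $T\times T$ index matrix $\theta$. Put
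\begin{align*}
H_t(z)=\int\Lambda(z+a)\,dF_t(a),\qquad \pi^{st}_k=\frac{n_k-\mathbf 1\{k=s\}-\mathbf 1\{k=t\}}{n-2}.
\end{align*}
The equilibrium condition is $\theta=\Psi(\theta)$, where
\begin{align}
\Psi_{st}(\theta)=W_{st}'\beta_1+\beta_2H_t(\theta_{ts})+\beta_3\sum_k\pi_k^{st}H_t(\theta_{tk}).\label{eq}
\end{align}
A \emph{structure} is a triple $S=(\beta,(F_s)_s,\theta)$ satisfying this condition. Write $q_{ts}=H_t(\theta_{ts})$, $\bar q_{ts}=\sum_k\pi^{st}_kq_{tk}$ and $d_t=\sum_k(n_k/n)q_{tk}$. Since $|\bar q_{ts}-d_t|\leqslant2/n$,
\begin{align}
\theta_{st}=W_{st}'\beta_1+\beta_2q_{ts}+\beta_3d_t+O(1/n).\label{eq2}
\end{align}
Let $I_t=[\min_s\theta_{ts},\max_s\theta_{ts}]$ be the range of the indices of type $t$.

Fix a large number $M$ and a tolerance $\kappa\in(0,1)$. Unless stated otherwise, the positive constants $c,C$, the constants in $O(\cdot)$, and the meaning of ``$n$ large'' depend only on $(M,\kappa)$. In particular $T$ and $S$ may vary with $n$.

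\begin{assumption}\label{a1}
(a) $2\leqslant T\leqslant n^{1/10}$, $n_s\geqslant n/(MT)$ and $|W_{st}|\leqslant M$.
(b) $F_t$ is supported on a compact interval $J_t$, on which it has a density of at least $1/M$. The intervals $I_t$ and $J_t$ lie in $[-M,M]$ and have length at least $1/M$.
(c) A known set $\mathbb B\subset\{|\beta|\leqslant M\}$ contains the ball of radius $1/M$ around $\beta$. Moreover $|\beta_2|\geqslant1/M$ and $|\beta_2+\beta_3|\geqslant1/M$.
\end{assumption}

The researcher does not know the intervals $J_t$. The densities need not be smooth, and the laws of different types need not be related.

\section{Estimation}

The first step separates two parts of the reduced form that are measured with different precision. These are the contrasts $D_{st}(S)=\theta_{st}-\theta_{s1}$, and the law $L_s(S)$ of $\theta_{s1}+A_i$ for an agent of type $s$.

Let $\bar G_{it}$ be the fraction of the type-$t$ agents other than $i$ to whom $i$ links. I estimate the contrasts by the odds ratio of Mantel and Haenszel (1959),
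\begin{align*}
\hat D_{st}=\ln\frac{\sum_{i:X_i=s}\bar G_{it}(1-\bar G_{i1})}{\sum_{i:X_i=s}\bar G_{i1}(1-\bar G_{it})}.
\end{align*}
Let $\hat L_s$ be the empirical law of $\Lambda^{-1}(\bar G_{i1})$ over the agents of type $s$. Undefined logarithms are set to zero. With $\cW_1$ and $\cW_\infty$ the Wasserstein distances, define
\begin{align*}
Q_n(S)=n\max_{s,t}|D_{st}(S)-\hat D_{st}|+n^{1/2}\max_s\cW_1(L_s(S),\hat L_s)+n^{1/4}\max_s\cW_\infty(L_s(S),\hat L_s).
\end{align*}

\begin{lemma}\label{first}
Let the true structure $S$ satisfy Assumption \ref{a1}. For each $p\in(0,1)$ there are $C_p$ and $n_p$, depending only on $(p,M)$, such that $Q_n(S)\leqslant C_pT^2$ with probability at least $1-p$ when $n\geqslant n_p$.
\end{lemma}

The second step is minimum distance. Among all structures with parameter in $\mathbb B$, choose any $\hat S$ whose criterion $Q_n$ is within $1$ of the infimum, and let $\hat\beta$ be its parameter. The data take finitely many values, so no measurability issue arises. Beliefs are not fixed at their empirical frequencies. They may move by about $n^{-1/2}$, but only as a change in the laws $F_t$ would move them.

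\section{Asymptotic Analysis}

I first define the exponents. For nondegenerate compact intervals $I$ and $J$, write
\begin{align*}
\Gamma=\{-e^{-a}:a\in J\}=[u_1,u_2],\qquad E=\{e^z:z\in I\}=[u_3,u_4].
\end{align*}
In the variable $u=e^z$ we have $\Lambda(z+a)=u/(u+e^{-a})$. A belief function is therefore evaluated on $E$ and has its singularities on $\Gamma$. Let $P(u)=\prod_{k=1}^4(u-u_k)$ and $m(x,y)=\int_x^y|P(u)|^{-1/2}du$, and set
\begin{align}
\omega_-(I,J)=\frac{m(0,u_3)}{m(u_2,u_3)},\qquad \omega_+(I,J)=\frac{m(u_4,\infty)}{m(u_2,u_3)}.\label{omega}
\end{align}
These numbers are continuous in the endpoints. By Lemma \ref{harm}, they are the harmonic measures of $\Gamma$ in the complement of $E\cup\Gamma$, seen from $0$ and from $\infty$. In particular they lie in $(0,1)$.

For example, take $I=[-a,a]$ and $J=[-b,b]$. The symmetry $u\mapsto1/u$ gives $\omega_-=\omega_+$. If $a=b$, the symmetry $u\mapsto-u$ shows that both equal $1/2$. By (\ref{omega}), they tend to $0$ as $b\to0$ and to $1$ as $b\to\infty$.

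Write $\omega_{t\pm}=\omega_\pm(I_t,J_t)$ and
\begin{align}
\oo=\max\Big\{\min_t\omega_{t-},\ \min_t\omega_{t+}\Big\},\qquad \uo=\min\Big\{\min_t\omega_{t-},\ \min_t\omega_{t+}\Big\}.\label{bars}
\end{align}

The next assumption measures the richness of the types by a number $\gamma>0$, which is of order $1/T$ on an evenly spaced grid. Call $(s,s';t)$ a \emph{tie} if $|\theta_{ts}-\theta_{ts'}|\leqslant\gamma$ and both indices are at least $1/M$ away from the endpoints of $I_t$. At a tie, senders of types $s$ and $s'$ expect almost the same reciprocation from type $t$.

\begin{assumption}\label{a2}
\textbf{(Resolution and Rank)} (a) For each $t$, every point of $I_t$ is within $\gamma$ of some $\theta_{ts}$. (b) For all $b\in\mathbb R^K$ and $\alpha\in\mathbb R^T$,
\begin{align*}
|b|+\max_s|\alpha_s-\alpha_1|\leqslant M\max_{\text{ties }(s,s';t)}\big|\alpha_s-\alpha_{s'}-(W_{st}-W_{s't})'b\big|.
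\end{align*}
\end{assumption}

Part (b) is a rank condition for matched comparisons, in the spirit of Ahn and Powell (1993) and Aradillas-L\'opez (2012). Separating popularity from reciprocity also requires expected degrees to vary among the most informative types.

\begin{assumption}\label{a3}
\textbf{(Variation in Degrees)} For some sign $\iota\in\{-,+\}$ there are types $t,t'$ with $\omega_{t\iota},\omega_{t'\iota}\leqslant\uo+\kappa$ and $|d_t-d_{t'}|\geqslant1/M$.
\end{assumption}

\begin{theorem}\label{upper}
\textbf{(Upper Bounds)} There are $c,\gamma_0>0$ with the following property. Let Assumptions \ref{a1}--\ref{a3} hold with $\gamma\leqslant\gamma_0$, and let $p\in(0,1)$. For $n\geqslant n_p$, with probability at least $1-p$,
\begin{align*}
|\hat\beta_1-\beta_1|&\leqslant C_pT^2\big(n^{-1}+e^{-c/\gamma}n^{-1/2}\big),\\
|\hat\beta_2-\beta_2|+|\hat\beta_3-\beta_3|&\leqslant C_pT^2\big(n^{-1+\oo/2+\kappa}+e^{-c/\gamma}n^{-1/2}\big),\\
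|\hat\beta_3/\hat\beta_2-\beta_3/\beta_2|&\leqslant C_pT^2\big(n^{-1+\uo/2+\kappa}+e^{-c/\gamma}n^{-1/2}\big),
\end{align*}
where $C_p$ and $n_p$ depend only on $(p,M,\kappa)$.
\end{theorem}

Theorem \ref{upper} allows multiple equilibria. For the converse, the selected equilibrium must survive small changes in the primitives.

\begin{assumption}\label{a4}
\textbf{(Regular Equilibrium)} $\mathrm{Id}-\nabla\Psi(\theta)$ is invertible. Its inverse has norm at most $M$ as an operator on $\mathbb R^{T\times T}$ with the maximum norm.
\end{assumption}

Since $0\leqslant H_t'\leqslant1/4$, this holds whenever $|\beta_2|+|\beta_3|\leqslant4(1-1/M)$.

\begin{theorem}\label{lower}
\textbf{(Lower Bounds)} Let $S$ satisfy Assumptions \ref{a1} and \ref{a4}, and let $n$ be large. Let the target $f$ and the number $r_n$ be one of
\begin{align*}
f&=\beta_1,& r_n&=n^{-1};\\
f&=\beta_2,& r_n&=n^{-1+\oo/2-\kappa}+e^{-CT}n^{-1/2};\\
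f&=\beta_3/\beta_2,& r_n&=n^{-1+\uo/2-\kappa}+e^{-CT}n^{-1/2}.
\end{align*}
There is a structure $\tilde S$, with the same types and covariates, such that every estimator $\hat f$ satisfies
\begin{align}
\max_{S'\in\{S,\tilde S\}}\Pr\nolimits_{S'}\big(|\hat f-f(S')|\geqslant c\,r_n\big)\geqslant\tfrac13.\label{twopoint}
\end{align}
The bound for $\beta_2$ also holds for $\beta_3$ if $|\beta_3|\geqslant1/M$. If $S$ satisfies Assumptions \ref{a1}--\ref{a4}, then so does $\tilde S$, with $(2M,2\kappa,2\gamma)$ in place of $(M,\kappa,\gamma)$.
\end{theorem}

The lower bound holds at every such structure, and not just at a least favorable one. I call an order of error \emph{optimal} if it is attained uniformly as in Theorem \ref{upper} and cannot be improved in the sense of (\ref{twopoint}).

\begin{corollary}\label{cor}
Consider a sequence of structures with $T=n^{o(1)}$ and $\gamma\to0$. Suppose that for each $\kappa$ there is an $M$ such that Assumptions \ref{a1}--\ref{a4} hold for all large $n$.

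(i) If $\gamma\ln n\to0$, the optimal errors for $\beta_1$, $\beta_2$ and $\beta_3/\beta_2$ are, respectively,
\begin{align*}
n^{-1+o(1)},\qquad n^{-1+\oo/2+o(1)},\qquad n^{-1+\uo/2+o(1)}.
\end{align*}

(ii) If $T=o(\ln n)$, the optimal error for $\beta_2$ and for $\beta_3/\beta_2$ is $n^{-1/2+o(1)}$.
\end{corollary}

When $\gamma$ is of order $1/T$, the threshold between the two cases is $T\asymp\ln n$. The constants in the theorems do not depend on $T$, so they also cover Wu's setting of fixed $T$. If $T$ is large, $\gamma=O(1/T)$ and $\kappa<(1-\oo)/2$, then as $n\to\infty$ the optimal error for $\beta_2$ lies between constant multiples of $e^{-CT}n^{-1/2}$ and $e^{-cT}n^{-1/2}$.

Bounded heterogeneity is essential to the gain. The proof of (\ref{twopoint}) uses the lower bound on the density on $J_t$, but not that $F_t$ is supported there. Suppose the densities are bounded below on every compact set, uniformly in $t$, as with normal effects whose parameters range over a compact set. Then $J_t$ can be taken as large as desired, so that $\omega_{t\pm}$ is close to $1$. In that case no estimator of $\beta_2$ improves on $n^{-1/2}$ by a power of $n$.

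\section{Examples}

In both designs the cells have equal sizes, $T\leqslant n^{1/10}$, and $\beta$ is a fixed interior point of a bounded set $\mathbb B$, with $\beta_2\ne0$ and $\beta_2+\beta_3\ne0$.

\emph{Design 1} has the distance covariate of Wu's simulations, on a finer grid. Let $T$ be a multiple of $4$, $x_s=s/T$, $W_{st}=|x_s-x_t|$ and $\beta_1=-\rho<0$. Let $A_i=\lambda x_{X_i}+V_i$ with $\lambda>\rho$. The $V_i$ are i.i.d. on a compact interval in $(-\infty,-\lambda]$, with a density bounded away from zero.

\emph{Design 2} has strategic effects of any size and prescribed intervals $I$ and $J$. The $F_s$ are supported on $J$, with densities uniformly bounded away from zero. The laws $F_1,F_2$ are fixed and satisfy $H_1>H_2$ on $I$. Draw the $\theta_{st}$ independently and uniformly from $I$, once and for all. Set $\beta_1=1$ and $W_{st}=\theta_{st}-\beta_2q_{ts}-\beta_3\bar q_{ts}$, which makes $\theta$ an equilibrium.

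\begin{proposition}\label{ex}
In each case below, for every $\kappa$ there is an $M$, independent of $n$ and $T$, for which the claim holds. The constant $C$ depends only on the design.

(i) In Design 1, let $|\beta_2|+|\beta_3|$ be below a positive constant determined by $\rho$, $\lambda$ and the law of $V_i$. Then Assumptions \ref{a1}--\ref{a4} hold with $\gamma=C/T$ for all large $T$.

(ii) In Design 2, with probability tending to one as $T\to\infty$, Assumptions \ref{a1}--\ref{a3} hold with $\gamma=C\ln T/T$, and $\max_t|\omega_{t\pm}-\omega_\pm(I,J)|\leqslant\kappa$. Assumption \ref{a4} holds if $|\beta_2|+|\beta_3|<4$.
\end{proposition}

Design 1 exhibits the threshold at $T\asymp\ln n$. Design 2 with $T\asymp(\ln n)^2$ shows that every number in $(1/2,1)$ is the optimal exponent for $\beta_2$ in some design. When $I=J=[-a,a]$, the optimal error is $n^{-3/4+o(1)}=N^{-3/8+o(1)}$.

\section{Conclusion}

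The error in estimated beliefs is not the limit of precision in a network formation game with private fixed effects. With somewhat more than $\ln n$ types, the effective sample size is essentially $N$ for homophily. For reciprocity it is $n^{2-\oo}$, strictly between the number of agents and the number of pairs. Coarsening the attributes into a few types can therefore be costly even when it causes no misspecification in the sense that a design with few types is intrinsically less informative than one with many.

The results concern orders of error. I have not derived a limiting distribution or an efficient algorithm for the second step. The exact exponent when $T$ is a constant multiple of $\ln n$ also remains open.

\appendix
\setcounter{section}{1}
\section*{Appendix}
\subsection{Lemmas}

Functions of $z$ are also regarded as functions of $u=e^z$ on the Riemann sphere. Superscripts $-$ and $+$ denote their values at $u=0$ and $u=\infty$, that is, at $z=-\infty$ and $z=+\infty$.

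To keep constants uniform, choose $r<1/(8M)$ so small that moving the endpoints of a pair of intervals as in Assumption \ref{a1}(b) by at most $2r$ changes $\omega_\pm$ by at most $\kappa/2$. To \emph{round} an interval inward or outward is to move each endpoint in that direction, by an amount in $[r,2r]$, to a multiple of $r$. Only finitely many rounded pairs arise.

\begin{lemma}\label{harm}
Given $I$ and $J$, there is a continuous function $\omega$ on the sphere, harmonic off $E\cup\Gamma$, with $\omega=0$ on $E$, $\omega=1$ on $\Gamma$, $\omega(0)=\omega_-$ and $\omega(\infty)=\omega_+$. There are also $R>1$ and functions $\phi_k$, $k\geqslant1$, holomorphic off $\Gamma$, real on $\mathbb R\setminus\Gamma$, and continuous up to either side of $\Gamma$, such that
\begin{align*}
|\phi_k|\leqslant R^k,\quad \phi_k(E)\subset[-1,1],\quad \phi_k^+=\cosh(k\omega_+\ln R),\quad \phi_k^-=(-1)^k\cosh(k\omega_-\ln R).
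\end{align*}
\end{lemma}
\begin{proof}
Off $E\cup\Gamma$, take the branch of $\sqrt P$ that behaves like $u^2$ at infinity. It is negative on $(u_2,u_3)$. On the two sides of each slit it takes opposite, purely imaginary values. The integral $\xi(u)=\int_{u_4}^u dx/\sqrt{P(x)}$ is locally holomorphic off the slits, including at $\infty$. It is defined modulo its period $2i\ell$ around $E$, where $\ell=m(u_3,u_4)$.

Its real part is thus single valued, vanishes on $E$, and equals $\ell'=m(u_2,u_3)$ on $\Gamma$. Also $\xi(\infty)=m(u_4,\infty)$ and $\xi(0)=i\ell+m(0,u_3)$ modulo the period. Take $\omega=\operatorname{Re}\xi/\ell'$, $R=e^{\pi\ell'/\ell}$ and $\phi_k=\cosh(k\pi\xi/\ell)$. At $x\in E$, both boundary values of $\phi_k$ equal $\cos(k\pi m(x,u_4)/\ell)$. By Morera's theorem $\phi_k$ is holomorphic across $E$. The other claims follow from the formulas.
\end{proof}

The next lemma passes from sample points to the interior of an interval. Sharper bounds of this kind for equally spaced points are due to Rakhmanov (2007).

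\begin{lemma}\label{sample}
Let $I$ have length in $[1/M,2M]$, and let every point of $I$ be within $\gamma$ of a set $Z\subset I$. Let $h$ be holomorphic on the strip $|\operatorname{Im}z|\leqslant\pi/2$ and real on $\mathbb R$, with $|h|\leqslant B$ on the strip and $|h|\leqslant\mu$ on $Z$. For every integer $1\leqslant k\leqslant c/\gamma$ and every $x_0\in I$ at distance at least $r$ from the endpoints,
\begin{align*}
|h(x_0)|+|h'(x_0)|/k\leqslant C(\mu+Be^{-ck}).
\end{align*}
\end{lemma}
\begin{proof}
Rescale $I$ to $[-1,1]$. This changes $r$, $\gamma$ and the width of the strip by bounded factors. The strip then contains the ellipse with foci $\pm1$ and sum of semiaxes $1+c$, so the $j$th Chebyshev coefficient of $h$ is at most $2B(1+c)^{-j}$ in modulus. The $j$th Chebyshev polynomial has derivative at most $j^2$ in modulus on $[-1,1]$. Hence the truncation $h_k$ of degree $k$ satisfies $|h-h_k|+|h'-h_k'|\leqslant CBe^{-ck}$ there.

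Let $Y(x)=h_k(x)\{1-(x-x_0)^2/4\}^k$, and let $|Y|$ attain its maximum $\|Y\|$ over $[-1,1]$ at $x_*$. Bernstein's inequality $|Y'(x)|\leqslant3k\|Y\|/\sqrt{1-x^2}$ gives $|Y'|\leqslant Ck\|Y\|$ at distance at least $r/4$ from $\pm1$.

If $|x_*-x_0|\geqslant r/2$, then $\|Y\|\leqslant CBe^{-kr^2/16}$. Otherwise compare $x_*$ with a point of $Z$ within $\gamma\leqslant r/4$ of it, to get $\|Y\|\leqslant\mu+CBe^{-ck}+Ck\gamma\|Y\|$. As $k\gamma$ is small, in both cases $\|Y\|\leqslant C(\mu+Be^{-ck})$. Finally, $Y(x_0)=h_k(x_0)$ and $Y'(x_0)=h_k'(x_0)$.
\end{proof}

\begin{lemma}\label{stab}
There are $c,c_0>0$ with the following property. Let $S$ satisfy Assumptions \ref{a1}--\ref{a3} with $\gamma\leqslant c_0$, and let $1/n\leqslant\delta\leqslant\eta\leqslant c_0$. Let $\tilde S$ be any structure with $\tilde\beta\in\mathbb B$ such that, for all $s,t$,
\begin{align*}
|D_{st}(\tilde S)-D_{st}(S)|\leqslant\delta,\quad \cW_1(L_s(\tilde S),L_s(S))\leqslant\eta,\quad \cW_\infty(L_s(\tilde S),L_s(S))\leqslant c_0.
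\end{align*}
Put $\cE(w)=\eta\{(\delta/\eta)^{1-w}+e^{-c/\gamma}\}$. Then
\begin{gather*}
|\tilde\beta_1-\beta_1|\leqslant C\cE(0),\qquad |\tilde\beta_3/\tilde\beta_2-\beta_3/\beta_2|\leqslant C\cE(\uo+2\kappa),\\
|\tilde\beta_2-\beta_2|+|\tilde\beta_3-\beta_3|\leqslant C\cE(\oo+2\kappa).
\end{gather*}
\end{lemma}
\begin{proof}
\emph{Step 1. Subtracting the equilibrium conditions.}
Let $b=\tilde\beta_1-\beta_1$ and $\alpha_s=\tilde\theta_{s1}-\theta_{s1}$, so that $|\tilde\theta_{st}-\theta_{st}-\alpha_s|\leqslant\delta$. Let $F_t^*$ be $\tilde F_t$ translated by $\alpha_t$, with belief function $H_t^*(z)=\tilde H_t(z+\alpha_t)$. Then $\cW_1(F_t^*,F_t)\leqslant\eta$, $\cW_\infty(F_t^*,F_t)\leqslant c_0$ and $\tilde q_{ts}=H_t^*(\theta_{ts})+O(\delta)$. Define
\begin{align}
h_t=h_t^-+(\tilde\beta_2-\beta_2)H_t+\tilde\beta_2(H_t^*-H_t),\qquad h_t^-=\tilde\beta_3\tilde d_t-\beta_3d_t-\alpha_1.\label{h}
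\end{align}
Note that $h_t^+-h_t^-=\tilde\beta_2-\beta_2$. Subtracting the two versions of (\ref{eq2}) gives
\begin{align}
\alpha_s-\alpha_1=W_{st}'b+h_t(\theta_{ts})+O(\delta).\label{diff}
\end{align}

Let $\mu=\max_{s,t}|h_t(\theta_{ts})|$. On the strip $|\operatorname{Im}z|\leqslant\pi/2$ we have $|\Lambda|\leqslant1$ and $|\Lambda'|\leqslant1$, so $|H_t|\leqslant1$ and $|H_t^*-H_t|\leqslant\eta$. Between the endpoints of $I_t$, the function $H_t$ increases by at least $c$. Evaluating (\ref{h}) at these endpoints yields
\begin{align}
|\tilde\beta_2-\beta_2|+|h_t^-|\leqslant C(\mu+\eta).\label{crude}
\end{align}
Hence $|h_t|\leqslant C(\mu+\eta)$ on the strip.

\emph{Step 2. Using the ties.}
At a tie, Lemma \ref{sample} gives $|h_t(\theta_{ts})-h_t(\theta_{ts'})|\leqslant Ck\gamma(\mu+\eta e^{-ck})$. Insert this in (\ref{diff}) and apply Assumption \ref{a2}(b). This bounds $|b|$ and $\max_s|\alpha_s-\alpha_1|$, and then (\ref{diff}) bounds $\mu$. The result is
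\begin{align*}
|b|+\mu\leqslant C\delta+C_1k\gamma(\mu+\eta e^{-ck}).
\end{align*}
Take $k=\lfloor c_1/\gamma\rfloor$, with $c_1\leqslant1/(2C_1)$ small enough for Lemma \ref{sample} and $c_0\leqslant c_1$. Then
\begin{align}
|b|+\mu\leqslant C\tau,\qquad \tau:=\delta+\eta e^{-c/\gamma}\leqslant2\eta.\label{tau}
\end{align}
This proves the claim about $\beta_1$. It also shows that the right side of (\ref{crude}) is $O(\eta)$.

\emph{Step 3. Continuation to $z=\pm\infty$.}
Round $I_t$ inward and $J_t$ outward, and let $E,\Gamma,\omega$ belong to the rounded pair. If $c_0\leqslant r$, both $F_t$ and $F_t^*$ are supported in the rounded $J_t$. So $h_t$ is holomorphic off $\Gamma$ in the variable $u$. By Lemma \ref{sample} with the same $k$, $|h_t|\leqslant C\tau$ on $E$.

Choose $l<1$ such that $\omega_\pm/l<\min\{1,\omega_\pm+\kappa/2\}$ for all rounded pairs. The compact set $\{\omega\leqslant l\}$ avoids $\Gamma$. On it, $u/(u+e^{-a})$ and its derivative in $a$ are bounded uniformly over $a$ in the rounded $J_t$. By (\ref{h}) and (\ref{crude}), $|h_t|\leqslant C\eta$ on this set. The function
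\begin{align*}
\ln|h_t|-(1-\omega/l)\ln(C\tau)-(\omega/l)\ln(C\eta)
\end{align*}
is subharmonic on $\{0<\omega<l\}$ and nonpositive on the boundary, so it is nonpositive at $0$ and $\infty$. Thus $|h_t^\pm|\leqslant C\eta(\tau/\eta)^\nu$ for some $\nu\leqslant1$ with $\nu\geqslant\max\{c,1-\omega_{t\pm}-\kappa\}$. Since $(x+y)^\nu\leqslant x^\nu+y^\nu$, after decreasing $c$ we obtain
\begin{align}
|h_t^\pm|\leqslant C\cE(\omega_{t\pm}+\kappa).\label{ends}
\end{align}

\emph{Step 4. Recovering the strategic coefficients.}
Average $h_t(\theta_{ts})$ over $s$ with weights $n_s/n$. By (\ref{tau}), $h_t^-+\tilde\beta_2\tilde d_t-\beta_2d_t=O(\tau)$. Multiply by $\tilde\beta_3$ and substitute $\tilde\beta_3\tilde d_t=h_t^-+\beta_3d_t+\alpha_1$. Differencing across any two types gives
\begin{align}
(\tilde\beta_2+\tilde\beta_3)(h_t^--h_{t'}^-)=\Delta\,(d_t-d_{t'})+O(\tau),\qquad \Delta:=\beta_2\tilde\beta_3-\tilde\beta_2\beta_3.\label{lin}
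\end{align}
Also $h_t^+-h_{t'}^+=h_t^--h_{t'}^-$. Apply (\ref{lin}) to the pair in Assumption \ref{a3}. By (\ref{ends}), $|\Delta|\leqslant C\cE(\uo+2\kappa)$, and by (\ref{crude}), $|\Delta|\leqslant C\eta$. The identity
\begin{align}
\beta_2(\tilde\beta_3-\beta_3)=\Delta+\beta_3(\tilde\beta_2-\beta_2)\label{id}
\end{align}
now shows that $|\tilde\beta_3-\beta_3|\leqslant C\eta$. For small $c_0$, both $|\tilde\beta_2|$ and $|\tilde\beta_2+\tilde\beta_3|$ therefore exceed $1/(2M)$. The claim about the ratio follows, because its error is $\Delta/(\beta_2\tilde\beta_2)$.

Equation (\ref{lin}) then gives $|h_t^--h_{t'}^-|\leqslant C\cE(\uo+2\kappa)$ for \emph{all} $t,t'$. Let $t$ minimize $\omega_{t+}$ and let $t'$ minimize $\omega_{t'-}$. By (\ref{ends}),
\begin{align*}
|\tilde\beta_2-\beta_2|=|h_t^+-h_t^-|\leqslant|h_t^+|+|h_{t'}^-|+|h_t^--h_{t'}^-|\leqslant C\cE(\oo+2\kappa).
\end{align*}
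The same bound for $\beta_3$ follows from (\ref{id}).
\end{proof}

The last lemma constructs the reweighting that imitates never-linkers or always-linkers.

\begin{lemma}\label{imitate}
There are $c,C$ such that the following holds for large $n$, with
\begin{align*}
v_n(w)=c\big(n^{-1+w/2-\kappa}+e^{-CT}n^{-1/2}\big).
\end{align*}
Under Assumption \ref{a1}, for each type $t$, sign $\iota$ and real $v$ with $|v|\leqslant v_n(\omega_{t\iota})$, there is a real function
\begin{align*}
g(z)=g^-+\int_{J_t}\Lambda(z+a)\psi(a)\,da
\end{align*}
with $g^\iota=v$, $g^{-\iota}=0$, $\sup|\psi|\leqslant n^{-1/2}$ and $\max_s|g(\theta_{ts})|\leqslant n^{-1}$.
\end{lemma}
\begin{proof}
Round $I_t$ outward and $J_t$ inward, and apply Lemma \ref{harm} to the rounded pair. Choose $k$ with $R^k\leqslant n^{1/2}<R^{k+1}$. Set $\chi=(\phi_1-\phi_1^{-\iota})/(2R)$ and
\begin{align*}
f_1=\frac{\chi\,\phi_k}{n},\qquad f_2=\frac{\chi}{\sqrt n}\prod_{s=1}^T\frac{\phi_1-\phi_1(e^{\theta_{ts}})}{2R}.
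\end{align*}
Both functions are bounded by $n^{-1/2}$ off $\Gamma$ and by $n^{-1}$ at the points $e^{\theta_{ts}}$, and $f_1^{-\iota}=f_2^{-\iota}=0$. We have $\phi_1^-<-1$, $\phi_1^+>1$ and $\phi_1(E)\subset[-1,1]$. Hence
\begin{align*}
|f_1^\iota|\geqslant c\,n^{-1+\omega_{t\iota}/2-\kappa},\qquad |f_2^\iota|\geqslant e^{-CT}n^{-1/2}.
\end{align*}
So one of them, multiplied by a number in $[-1,1]$, is a function $f$ with $f^\iota=v$.

Cauchy's formula, with the contour shrunk to $\Gamma$, gives
\begin{align*}
f(u)-f(0)=\frac1\pi\int_\Gamma\operatorname{Im}f(x+i0)\Big(\frac1{x-u}-\frac1x\Big)dx.
\end{align*}
Substitute $x=-e^{-a}$ and $u=e^z$. Then $g(z)=f(e^z)$ has the stated form, with $\psi(a)=\pi^{-1}\operatorname{Im}f(-e^{-a}+i0)$ on the rounded $J_t$ and $\psi=0$ elsewhere.
\end{proof}

\subsection{Proofs}

\begin{proof}[Proof of Lemma \ref{first}]
Given $A$, the $\bar G_{it}$ are independent. They have means $P_{it}=\Lambda(\theta_{X_it}+A_i)\in[c,1-c]$ and variances at most $CT/n$. For $t=1$, $\hat D_{s1}=D_{s1}=0$. For $t\ne1$, divide the numerator and denominator in $\hat D_{st}$ by $n_s$. Each then has conditional variance at most $CT^2/n^2$ and conditional mean at least $c$. The ratio of the two means is exactly $e^{D_{st}}$, because $P_{it}(1-P_{i1})=e^{D_{st}}P_{i1}(1-P_{it})$. Chebyshev's inequality and a union bound give $\max_{s,t}|\hat D_{st}-D_{st}|\leqslant C_pT^2/n$ with probability at least $1-p/3$.

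Let $L_s^0$ be the empirical law of $\theta_{s1}+A_i$ within type $s$. By Hoeffding's inequality, $\max_i|\bar G_{i1}-P_{i1}|\leqslant C\sqrt{T\ln n/n}$ with probability $1-O(1/n)$. On that event
\begin{align*}
\cW_\infty(\hat L_s,L_s^0)\leqslant C\sqrt{T\ln n/n},\qquad \cW_1(\hat L_s,L_s^0)\leqslant\frac C{n_s}\sum_{i:X_i=s}|\bar G_{i1}-P_{i1}|.
\end{align*}
The last expression has mean $O(\sqrt{T/n})$.

By the quantile coupling and the density bound, both Wasserstein distances between $L_s^0$ and $L_s$ are at most $M$ times the uniform distance between their distribution functions. That distance has mean $O(\sqrt{T/n})$ by the Dvoretzky--Kiefer--Wolfowitz inequality. Sum these mean bounds over $s$ and apply Markov's inequality. The last two terms of $Q_n(S)$ are then at most $C_pT^{3/2}$ with probability at least $1-2p/3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
On the event of Lemma \ref{first}, $Q_n(S)+Q_n(\hat S)\leqslant x:=2C_pT^2+1$. We have $xn^{-1/4}\to0$, since $T\leqslant n^{1/10}$. By the triangle inequality, Lemma \ref{stab} applies to $\tilde S=\hat S$ with $\delta=x/n$ and $\eta=x/\sqrt n$. For these values $\cE(w)=x(n^{-1+w/2}+e^{-c/\gamma}n^{-1/2})$.
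\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $\zeta\in(0,1)$ be a constant to be chosen at the end. The constants below do not depend on it.

\emph{Step 1. Changing the primitives.}
For each $t$, I choose a function $g_t$ of the form in Lemma \ref{imitate}, with $\sup|\psi_t|\leqslant2\zeta n^{-1/2}$ and $\max_s|g_t(\theta_{ts})|\leqslant2\zeta/n$. Put
\begin{align*}
dF_t^*=\Big(1-\int\psi_t\Big)dF_t+\psi_t\,da.
\end{align*}
For large $n$ this is a probability law, with density at least $1/(2M)$ on $J_t$. Its chi-squared divergence from $F_t$ is at most $M\int\psi_t^2\leqslant C\zeta^2/n$. Since $\int\psi_t=g_t^+-g_t^-$, its belief function is
\begin{align}
H_t^*=(1-g_t^++g_t^-)H_t-g_t^-+g_t.\label{Hstar}
\end{align}
The end values of $g_t$, the new coefficients and a shift $\alpha$ are chosen as follows.
\begin{center}
\begin{tabular}{ccccccc}
\toprule
Case&$g_t^-$&$g_t^+$&$H_t^*-g_t$&$\tilde\beta_2$&$\tilde\beta_3$&$\alpha$\\
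\midrule
(a)&$0$&$v$&$(1-v)H_t$&$\frac{\beta_2}{1-v}$&$\frac{\beta_3}{1-v}$&$0$\\[4pt]
(b)&$-v$&$0$&$(1-v)H_t+v$&$\frac{\beta_2}{1-v}$&$\frac{\beta_3}{1-v}$&$v(\tilde\beta_2+\tilde\beta_3)$\\[4pt]
(c)&$vd_t$&$vd_t$&$H_t-vd_t$&$\beta_2$&$\frac{\beta_3+v\beta_2}{1-v}$&$0$\\[4pt]
(d)&$0$&$0$&$H_t$&$\beta_2$&$\beta_3$&$0$\\
\bottomrule
\end{tabular}
\end{center}
For the targets $\beta_2$ and $\beta_3$, take $v=\zeta v_n(\oo)$. Use (a) if $\min_t\omega_{t+}=\oo$, and (b) otherwise. Lemma \ref{imitate}, scaled by $\zeta$, supplies $g_t$ for every $t$. For the ratio, use (c) with $v=\zeta v_n(\uo)$, adding one function for each sign. In these cases $\tilde\beta_1=\beta_1$. For the target $\beta_1$, use (d) with $g_t=0$ and add $\zeta/n$ to one coordinate of $\beta_1$.

In (c), $\tilde\beta_3-\beta_3=v(\beta_2+\beta_3)/(1-v)$. By Assumption \ref{a1}(c), the target therefore moves by at least $c\zeta r_n$ in every case. Also $|\tilde\beta-\beta|+|\alpha|=O(\zeta n^{-1/2})$.

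\emph{Step 2. Constructing an exact equilibrium.}
Let $\Psi^*$ be the map (\ref{eq}) for $(\tilde\beta,F^*)$, with $\alpha$ subtracted from every entry. By (\ref{Hstar}), $\|\Psi^*(\theta)-\theta\|\leqslant C\zeta/n$ in the maximum norm. In (a), (b) and (d) this is immediate. In (c), the identity $\tilde\beta_3-\beta_3=v(\beta_2+\tilde\beta_3)$ leaves only the terms in $g_t$ and the term $(\tilde\beta_3-\beta_3)(\bar q_{ts}-d_t)=O(\zeta/n)$.

Moreover $\|\nabla\Psi^*(\vartheta)-\nabla\Psi(\theta)\|\leqslant C(n^{-1/2}+\|\vartheta-\theta\|)$. By Assumption \ref{a4}, the map
\begin{align*}
\vartheta\mapsto\vartheta+(\mathrm{Id}-\nabla\Psi(\theta))^{-1}(\Psi^*(\vartheta)-\vartheta)
\end{align*}
has Lipschitz constant at most $1/2$ on a ball of fixed radius around $\theta$, and it moves $\theta$ by $O(\zeta/n)$. It thus has a fixed point $\vartheta=\Psi^*(\vartheta)$ with $\|\vartheta-\theta\|\leqslant C\zeta/n$.

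Put $\tilde\theta_{st}=\vartheta_{st}+\alpha$, and let $\tilde F_t$ be $F_t^*$ translated by $-\alpha$. Then $\tilde S=(\tilde\beta,\tilde F,\tilde\theta)$ is a structure. Its network has the law generated by the indices $\vartheta$ and effects drawn from $F^*$.

\emph{Step 3. Testing.}
Two Bernoulli laws whose log-odds differ by $x$ have Kullback--Leibler divergence at most $x^2/8$. Apply the chain rule to the effects and the links, and then discard the effects. The divergence of the network law under $\tilde S$ from that under $S$ is at most
\begin{align*}
n\max_t\chi^2(F_t^*\|F_t)+n^2\|\vartheta-\theta\|^2/8\leqslant C\zeta^2.
\end{align*}
Choose $\zeta$ so that this is at most $1/8$. By Pinsker's inequality the total variation distance is at most $1/4$. Every test between $S$ and $\tilde S$ then errs with probability at least $3/8$ under one of them, which gives (\ref{twopoint}).

\emph{Step 4. The assumptions at $\tilde S$.}
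The coefficients, the endpoints of the intervals, the degrees $d_t$ and the Jacobian all change by $O(n^{-1/2})$. Apart from the common shift $\alpha$, the indices change by $O(1/n)$, whereas Assumption \ref{a2}(a) forces $\gamma\geqslant1/(2MT)$. So ties remain ties under the doubled constants, and all four assumptions hold with those constants.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
In (i), $e^{-c/\gamma}$ is smaller than any power of $n$. In (ii), $e^{-CT}=n^{-o(1)}$. In both cases $T^2=n^{o(1)}$. Apply Theorems \ref{upper} and \ref{lower}, and let $\kappa\to0$ after $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{ex}]
Constants in this proof depend on the design. In (i) they do not depend on $\sigma=|\beta_2|+|\beta_3|\leqslant1$ until $M$ is chosen.

(i) The map $\Psi$ is a contraction, so the equilibrium is unique and regular. Write $H(z)=\mathbb E\Lambda(z+V_i)$, so that $q_{st}=H(\theta_{st}+\lambda x_s)$. Then
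\begin{align*}
\theta_{ts}=-\rho|x_t-x_s|+e_{ts},\qquad e_{ts}=\beta_2q_{st}+\beta_3\bar q_{st},\qquad |e_{ts}|\leqslant\sigma.
\end{align*}
Hence $I_t\supset[-\rho/2+\sigma,-\sigma]$, and Assumption \ref{a1} holds for small $\sigma$.

Let $\gamma_1$ be the largest difference between horizontally or vertically adjacent entries of $\theta$. Adjacent entries of $e$ differ by at most $\sigma\{(\gamma_1+\lambda/T)/4+4/n\}$, and $\gamma_1$ is at most this amount plus $\rho/T$. So $2\gamma_1\leqslant\gamma:=C/T$, which gives Assumption \ref{a2}(a). Adjacent entries of $e$ then differ by $O(\sigma/T)$.

When $t$ increases by one, $\theta_{ts}+\lambda x_t$ increases by at least $(\lambda-\rho-C\sigma)/T$. Thus $d_{t+1}-d_t\geqslant c/T$, while the endpoints of $I_t$ and $J_t$ move by $O(1/T)$. Assumption \ref{a3} follows from the uniform continuity of $\omega_\pm$.

For Assumption \ref{a2}(b), take $s,s'$ with $|x_s-x_{s'}|=2y\in[1/8,1/2]$. As $t$ runs from $s$ to $s'$, the difference $\theta_{ts}-\theta_{ts'}$ changes sign, in steps of size at most $\gamma$. At some intermediate $t$ its modulus is therefore at most $\gamma$. There
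\begin{align*}
\rho(W_{st}-W_{s't})=e_{ts}-e_{ts'}+O(1/T),\qquad W_{st}+W_{s't}=2y.
\end{align*}
It follows that $\theta_{ts},\theta_{ts'},\theta_{st},\theta_{s't}$ all equal $-\rho y+O(\sigma+1/T)$. So $(s,s';t)$ is a tie, and
\begin{align*}
\rho(W_{st}-W_{s't})=\beta_2\big\{H(\lambda x_s-\rho y)-H(\lambda x_{s'}-\rho y)+O(\sigma)\big\}+\beta_3(d_s-d_{s'})+O(1/T).
\end{align*}
Sum this around the cycle of attributes $\frac14\to\frac12\to\frac34\to\frac14$. The terms in $\beta_3$ cancel, leaving $\beta_2\{\Xi+O(\sigma)\}+O(1/T)$, where
\begin{align*}
\Xi=\Big[H\big(\tfrac\lambda4-\tfrac\rho8\big)-H\big(\tfrac\lambda4-\tfrac\rho4\big)\Big]-\Big[H\big(\tfrac{3\lambda}4-\tfrac\rho8\big)-H\big(\tfrac{3\lambda}4-\tfrac\rho4\big)\Big].
\end{align*}
Since $H$ is strictly convex on $(-\infty,\lambda]$, $\Xi<0$. The sum is thus bounded away from zero for small $\sigma$ and large $T$.

The $\alpha$ terms in Assumption \ref{a2}(b) cancel around the cycle, so the maximum over ties bounds a multiple of $|b|$. It then bounds a multiple of $|\alpha_s-\alpha_{s'}|$ at each tie. Every attribute is joined to $\frac12$ by one tie, or by two through $\frac14$. This proves Assumption \ref{a2}(b).

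(ii) Take $\gamma=C\ln T/T$ with $C$ large. By a union bound, with probability tending to one every point of $I$ is within $\gamma$ of an entry of every row. This gives Assumptions \ref{a1} and \ref{a2}(a) and the claim about $\omega_{t\pm}$. By the law of large numbers, $d_1-d_2$ converges to the average of $H_1-H_2$ over $I$. This is positive, which gives Assumption \ref{a3}.

Fix $s\ne s'$. For $t\notin\{s,s'\}$, consider the event that $(s,s';t)$ is a tie and $\theta_{st}-\theta_{s't}\geqslant|I|/2$. These events are independent across $t$, and each has probability at least $c\gamma$. By another union bound, every ordered pair has such a tie with probability tending to one. At such a tie,
\begin{align*}
W_{st}-W_{s't}=\theta_{st}-\theta_{s't}+O(\gamma)\geqslant|I|/4.
\end{align*}
The cycle $1\to2\to1$ bounds $|b|$ as in (i), and the ties for the pairs $(s,1)$ then bound $|\alpha_s-\alpha_1|$. The claim about Assumption \ref{a4} was noted after its statement.
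\end{proof}

\end{document}
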